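# Covering random data: the order of the moment relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre and Magron relax the minimum-volume covering ellipsoid problem for $N$ points of $\mathbb R^n$ by replacing its $N$ constraints with one localizing matrix of order $r$ and size $m=\binom{n+r}{n}$. We determine how the error depends on $r$ when the points are random. For every Gaussian mixture, we show that (a) there is a sharp threshold at $r=\frac12\log N$, below which the relaxed ellipsoid is too small by an explicit factor, and (b) if $m=N^{\alpha+o(1)}$ with $0<\alpha<1$, the error is $\big(\frac{1-\sqrt\alpha}{1+\sqrt\alpha}+o(1)\big)^r$. For a single Gaussian we also find the exact exponent between these two regimes. Data that fill a bounded smooth domain behave differently: for $m=o(N)$, the error is $\exp(-\Theta(r^{n+1}/N))$ up to powers of $N$.

## 1 Introduction

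The smallest ellipsoid containing a dataset is a basic tool in statistics, experimental design and optimization. Its study goes back to John [9], and Todd [22] surveys the algorithms. The usual formulation has one constraint per data point. Lasserre and Magron [13] proposed to replace all these constraints by a single linear matrix inequality, built from the moments of a measure on the data.

For generic data, they proved that this relaxation is exact once the matrix size $m$ reaches the number of points $N$. At that size nothing has been saved. They also showed that a low order suffices if the measure sits on a suitable subset of the data, but this subset is not known in advance. Their algorithm therefore starts from the uniform measure, whose moments can be accumulated in one pass, and they test it on Gaussian clusters. This leads to our question: *for a random cloud with uniform weights, how accurate is the relaxation when $m$ is much smaller than $N$?*

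The matrix inequality is the one behind Lasserre's hierarchy of upper bounds [12]. Rates for that hierarchy are known for a fixed reference measure with infinite support. See de Klerk and Laurent [5] and Slot and Laurent [21] for compact sets, and Gribling, Klep and Kumar [7] for the Gaussian measure. The empirical Christoffel function has been analyzed by comparison with its population version [14, 24]. Such comparisons do not give the rates below, which come from polynomials that isolate individual data points.

For $n=1$ the problem is close to the convergence of extreme Ritz values in the Lanczos method. There one has bounds in terms of spectral gaps (Saad [19]) and gap-free bounds of order $(\log N/r)^2$ (Kuczyński and Woźniakowski [10]). Kuijlaars [11], building on Rakhmanov [18], obtained exponential rates for $r$ proportional to $N$. The scaling $r\asymp\log N$ appears in work on many-body systems [25]. The scale $e^{r^2/N}$ appears in the inequality of Coppersmith and Rivlin [4] for equally spaced points. We know of no sharp estimate for the covering relaxation on random data.

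### Contributions and Paper Outline

Let $E$ be the optimal ellipsoid and $E_r$ the relaxed one. We study the gap $\Delta_r=2\log(\operatorname{vol}E/\operatorname{vol}E_r)$.

1. In Section 2, we bound $\Delta_r$ on both sides by Christoffel–Darboux kernels of the dataset with a few points removed.

2. In Section 3, we treat Gaussian mixtures. If $r\sim\kappa\log N$, then $\operatorname{vol}E_r/\operatorname{vol}E\to\min(1,2\kappa)^{n/2}$ (Theorem 1). Theorem 2 gives the rate above the threshold. For a single Gaussian it reads
$$-\log\Delta_r\sim(2r-\log N)\,\operatorname{artanh}\sqrt{\frac{\log\big(m/\sqrt{\log N}\big)}{\log N}}.$$
The same formula holds for every mixture once $r$ exceeds all powers of $\log N$. Matrices of polylogarithmic size already make the gap smaller than every negative power of $N$.

3. In Section 4, we treat data that fill a bounded smooth domain. Here the same accuracy is reached if and only if $m\gg(N\log N)^{n/(n+1)}$ (Theorem 3).

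## 2 The Relaxation Gap

### 2.1 Problem Formulation

Let $S=\{X_1,\dots,X_N\}$ consist of independent points with a common density on $\mathbb R^n$. The dimension and the density are fixed, $N\to\infty$, and $r=r(N)$. We write *whp* for "with probability tending to one". Positive constants $c,C$ may change from line to line and do not depend on $N$ or $r$.

Let $\Theta$ be the set of polynomials $\theta(x)=\gamma-(x-z)'Q(x-z)$ with $Q\succ0$ and $\gamma\le1$, and put $f(\theta)=-\log\det Q$. Following [13, §4.2], the covering problem and its relaxation are
$$\tau=\min\{f(\theta):\theta\in\Theta,\ \theta\ge0\text{ on }S\},$$
$$\tau_r=\min\Big\{f(\theta):\theta\in\Theta,\ \sum_{x\in S}\theta(x)p(x)^2\ge0\ \text{ for all }p\in\mathbb R[x]_r\Big\}.$$
Here $\mathbb R[x]_r$ is the space of polynomials of degree at most $r$. The last constraint says that the localizing matrix $M_r(\theta y)$ of the uniform measure on $S$ is positive semidefinite.

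The constraint with $p=1$ makes the sublevel sets of $f$ compact and forces $\gamma>0$. So there are minimizers $\theta^*$ and $\theta_r$, and dividing by $\gamma$ shows that they have $\gamma=1$. With $E=\{\theta^*\ge0\}$ and $E_r=\{\theta_r\ge0\}$, we have $\Delta_r=\tau-\tau_r$. The gap is nonnegative, nonincreasing in $r$, and affinely invariant.

Let $S^*=S\cap\partial E$ be the set of *contact points*, and let $T=n(n+3)/2$. By John's theorem [9], $E$ is unique, $\operatorname{diam}E\le n\operatorname{diam}S$, and $E$ is the minimum ellipsoid of some set of at most $T$ contact points. Almost surely, no sample point lies on the boundary of the minimum ellipsoid of a set of other sample points. Hence $|S^*|\le T$.

We use the Remez inequality of Brudnyi and Ganzburg [2] in the following form. If $V\subset\mathbb R^n$ is a convex body and $g\neq0$ has degree at most $k$, with $k\ge1$, then
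$$\operatorname{vol}\{x\in V:|g(x)|\le\eta^k\sup\nolimits_V|g|\}\le4n\eta\operatorname{vol}V. \tag{1}$$

### 2.2 Reduction to the Contact Points

For a finite set $A$, put
$$\|p\|_A^2=\sum_{y\in A}p(y)^2,\qquad K_A(x)=\sup\{p(x)^2:p\in\mathbb R[x]_r,\ \|p\|_A\le1\}\in(0,\infty].$$
Let $\delta=\min_{S\setminus S^*}\theta^*$.

**Proposition 1.** *We have*
$$\frac{n\delta}{1+\sum_{x\in S^*}K_{S\setminus S^*}(x)}\ \le\ \Delta_r\ \le\ \frac{n}{\min_{x\in S^*}K_{S\setminus\{x\}}(x)}.$$

**Proof.** Write the right-hand side as $n\lambda$. Since $\theta_r\le1$, feasibility gives $\theta_r(x)p(x)^2+\|p\|^2_{S\setminus\{x\}}\ge0$ for all $p\in\mathbb R[x]_r$. Thus $\theta_r\ge-\lambda$ on $S^*$. The polynomial $(\theta_r+\lambda)/(1+\lambda)$ belongs to $\Theta$ and is nonnegative on $S^*$. Therefore $\tau\le\tau_r+n\log(1+\lambda)$.

Write the left-hand side as $ns$. We may assume $s>0$. For every $p\in\mathbb R[x]_r$,
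$$\sum_{x\in S}(\theta^*(x)-s)p(x)^2\ge\Big(\delta-s-s\sum_{x\in S^*}K_{S\setminus S^*}(x)\Big)\|p\|^2_{S\setminus S^*}=0.$$
So $(\theta^*-s)/(1-s)$ is feasible for the relaxation, and $\tau_r\le\tau+n\log(1-s)$. $\square$

**Remark 1.** Almost surely, evaluations at any $m$ or fewer sample points are linearly independent on $\mathbb R[x]_r$. Proposition 1 then gives $\Delta_r=0$ for $m\ge N$, as in [13], and $\Delta_r>0$ for $m\le N-T$. Exactness thus requires nearly full size, and the quantity to study is the size of the gap.

## 3 Gaussian Clusters

In this section the distribution is a finite mixture of Gaussians $\mathcal N(\mu_j,\Sigma_j)$, with positive weights and $\Sigma_j\succ0$. Put
$$L=\log N,\qquad\ell=\log L,\qquad\psi_j(x)=\tfrac12(x-\mu_j)'\Sigma_j^{-1}(x-\mu_j),\qquad\psi=\min_j\psi_j.$$
The density is at most $Ce^{-\psi}$. Let $S_j$ be the set of points drawn from component $j$, so that $|S_j|\asymp N$ whp. To *standardize* a component is to choose affine coordinates in which $\psi_j(x)=|x|^2/2$. For a unit vector $e$, let $\sigma_{j,e}=(e'\Sigma_je)^{1/2}$ and $\sigma_e=\max_j\sigma_{j,e}$.

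### 3.1 Preliminary Estimates

We first locate the ellipsoid $E$. Similar estimates for the convex hull are standard; see [1]. Set $H=L+(\frac n2-1)\ell$ if there is one component, and $H=L-\frac12\ell$ otherwise.

**Lemma 1.** *Whp the following hold:*

- *(a) $\psi_j\le L+(\frac n2-1)\ell+\log\ell$ on $S_j$, for every $j$;*
- *(b) $E\supset\{\psi\le H-C\log\ell\}$;*
- *(c) $\delta\ge L^{-n-3}$.*

**Proof.** Under component $j$, we have $\mathbb P(\psi_j>u)\asymp u^{n/2-1}e^{-u}$ as $u\to\infty$. A union bound gives (a).

For (b), standardize component $j$ and let $R^2/2=L-\frac12\ell-2\log\ell$. A half-space $\{\langle e,x\rangle\ge R\}$ misses $S_j$ with probability at most $e^{-c\ell^2}$. So whp it meets $S_j$ for every $e$ in a $1/L$-net of the sphere of size $O(L^{n-1})$. By (a), the convex hull of $S_j$ then contains the ball of radius $R-C/\sqrt L$. This proves (b) with $H=L-\frac12\ell$.

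Suppose now that there is one component, standardized. Let $R_\pm^2/2=H\pm\log\ell$ and $\beta=1-R_-^2/R_+^2=O(\log\ell/L)$. The number of points with $|x|\ge R_-$ tends to infinity in probability. So for fixed $\eta>0$, their directions form an $\eta$-net of the sphere whp. Rescale so that $R_-=1$. Since $0\in E$, the polynomial $\theta^*$ is nonnegative on this net.

Let $M$ be the maximum of $|\theta^*|$ on the unit sphere, and let $\int$ denote the spherical mean. Equivalence of norms for quadratics on the sphere gives $\theta^*\ge-C\eta M$ there, and
$$cM\le\int|\theta^*|\le\int\theta^*+2C\eta M.$$
By (a), $(\det Q)^{1/n}\ge1-\beta$. For small $\eta$ we obtain
$$\frac c2M\le\int\theta^*=1-\frac{\operatorname{tr}Q}n-z'Qz\le\beta-z'Qz.$$
Hence $M\le C\beta$ and $\theta^*(0)\ge1-\beta$. By concavity, $E$ contains the ball of radius $1-C\beta$. This proves (b).

For (c), a point with $\psi\le L-2\ell$ is at distance at least $c/\sqrt L$ from $\partial E$, by (b). As $\operatorname{diam}E\le C\sqrt L$, it has $\theta^*\ge c/L$. At all other points the density is at most $CL^2/N$. If $X_i\notin S^*$, then $E$ equals the minimum ellipsoid of $S\setminus\{X_i\}$, which is independent of $X_i$. For an ellipsoid of volume at most $CL^{n/2}$, the shell $\{0<\theta<\eta\}$ has volume at most $C\eta L^{n/2}$. Summing over $i$ gives $\mathbb P(\delta<\eta)\le C\eta L^{2+n/2}+o(1)$ for $\eta=L^{-n-3}$. $\square$

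The next lemma uses classical techniques of weighted potential theory; see Saff and Totik [20]. For an integer $D\ge2$ and $a,\xi\ge0$, put
$$G_{D,a}(\xi)=D\xi-\tfrac a2(1-e^{-2\xi}).$$
If $a\le D$, this function increases with $\xi$. We also have
$$G_{D,a}(\xi)\ge(D-a)\xi,\qquad G_{a,a}(\xi)=a\sinh^2\xi-\tfrac a2(\sinh2\xi-2\xi). \tag{2}$$

**Lemma 2.** *(a) If $\deg q\le D$ and $|q(s)|\le e^{a(s^2-1)}$ on $[-1,1]$, then $|q(\pm\cosh\xi)|\le e^{G_{D,a}(\xi)}$.*

*(b) If $a\le D$, there is a polynomial $q$ of degree less than $D$ such that, with an absolute constant $C$,*
$$|q(s)|\le D^Ce^{a(s^2-1)}\ \text{ on }[-1,1],\qquad q(\cosh\xi)\ge\frac{e^{G_{D,a}(\xi)}}{1+\cosh\xi}\ \text{ for }\xi\ge0.$$

**Proof.** Write $s=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. The function $\zeta^{-D}q(s)\exp(\frac a2(1-\zeta^{-2}))$ is holomorphic outside the unit disc, including at infinity. Its modulus is at most one on the circle, so (a) follows from the maximum principle.

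For (b), let $\nu$ be the image of $\pi^{-1}(D-a\cos2\varphi)\,d\varphi$ on $[0,\pi]$ under $t=\cos\varphi$. It is a positive measure of mass $D$. The expansion
$$\log|s-\cos\varphi|=\log\frac{|\zeta|}2-2\sum_{k\ge1}\frac{\operatorname{Re}\zeta^{-k}}k\cos k\varphi$$
shows that $U(s)=\int\log|s-t|\,d\nu(t)+D\log2-a/2$ equals $a(s^2-1)$ on $[-1,1]$, and equals $G_{D,a}(\xi)$ at $s=\cosh\xi$.

Choose $-1=s_0<\dots<s_D=1$ with $\nu([s_{i-1},s_i])=1$, and set
$$q(s)=2^De^{-a/2}\prod_{i=1}^{D-1}(s-s_i).$$
Let $s\in[s_j,s_{j+1}]$. Bound each $\log|s-s_i|$ above by the integral of $\log|s-t|$ over the interval adjacent to $s_i$ on the side away from $s$. This gives
$$\log|q(s)|\le U(s)-\int_{s_j}^{s_{j+1}}\log|s-t|\,d\nu(t)\le U(s)+C\log D.$$
The last step holds because intervals of length $\eta$ have $\nu$-mass at most $CD\sqrt\eta$. For $s\ge1$, using the interval to the right of each $s_i$ gives $\log q(s)\ge U(s)-\log(1+s)$. $\square$

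We now bound the kernel outside a ball in which the sample is dense. The proof uses a factor vanishing to high order, as in Lorentz's incomplete polynomials [15], to keep the maximum away from the boundary. It also uses the usual lifting of the ball to a sphere; compare Dubiner [6].

**Proposition 2.** *Standardize component $j$. Let $u\asymp L$ and $L=O(r)$, and let $k\le r$ be an integer with $k\to\infty$. Assume that*
$$\Lambda:=Ne^{-u}L^{n/2}k\,r^{-n-1}\quad\text{satisfies}\quad\Lambda/\log r\to\infty.$$
*Then whp the following holds for every set $A$ obtained from $S_j\cap\{\psi_j\le u\}$ by deleting at most $T$ points. If $\psi_j(x)=u\cosh^2\xi$ with $\xi>0$, then*
$$K_A(x)\le C\Lambda^{-1}(\sinh\xi)^{-4k}\exp\big(2G_{r+2k,\,u/2}(\xi)\big).$$

**Proof.** Let $R=\sqrt{2u}$ and $a=u/2$. The Taylor polynomial $w$ of $e^{-at}$ of degree $\lceil5a\rceil$ satisfies $\frac12\le w(t)e^{at}\le2$ on $[0,1]$. For nonzero $p\in\mathbb R[x]_r$, put
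$$P(y)=p(Ry)\,w(|y|^2)\,(1-|y|^2)^k.$$
Its degree is at most $D=Cr$. Let $M=|P(y_0)|$ be the maximum of $|P|$ on the unit ball.

We claim that $1-|y_0|\ge c(k/r)^2$. Restrict $P$ to a diameter through $y_0$, parametrized by $s\in[-1,1]$ with $y_0$ at $s=|y_0|$, and put $\eta=(k/r)^2$. The proof of Lemma 2(a), with $a=0$, gives $|P(s)|\le M|\zeta|^D\le Me^{Ck}$ on the complex disc $|s-1|\le\eta$. Since $P$ vanishes to order $k$ at $s=1$, Schwarz's lemma gives $|P(s)|\le M(e^C|s-1|/\eta)^k$ on this disc. The claim follows.

Lift $y$ to $(y,\sqrt{1-|y|^2})$ on the unit sphere of $\mathbb R^{n+1}$. The lift of $y_0$ lies in the zone of height at least $ck/r$. Cover this zone by $O(r^n)$ fixed caps of radius $1/(4D)$ centered in it, and call their projections *cells*. Bernstein's inequality on great circles shows that $P$ is $DM$-Lipschitz on the sphere. So $|P|\ge M/2$ on a cell containing $y_0$.

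Since $k\to\infty$, each cell has volume at least $ck\,r^{-n-1}$. On each cell, $u|y|^2$ varies by $O(L/r)=O(1)$. The expected number of points of $S_j/R$ in a cell containing $y$ is therefore at least $c\Lambda e^{u(1-|y|^2)}$. By Chernoff's inequality and a union bound, whp every cell contains at least that many points of $A/R$, with a smaller $c$. This event does not depend on $p$.

On the cell containing $y_0$ we have $p(Ry)^2\ge cM^2e^{u|y|^2}$. Hence $\|p\|_A^2\ge c\Lambda e^uM^2$, and so
$$|p(Ry)|(1-|y|^2)^k\le C\Lambda^{-1/2}\|p\|_A\,e^{a(|y|^2-1)}\qquad(|y|\le1).$$
Apply Lemma 2(a) on the line through $0$ and $x$. $\square$

### 3.2 The Threshold

Let $\mathcal K$ be the convex hull of the ellipsoids $\{x:x'\Sigma_j^{-1}x\le1\}$. Its support function is $e\mapsto\sigma_e$. Let $\mathcal J$ be the minimum-volume ellipsoid containing $\mathcal K$.

**Theorem 1.** *Let $r/L\to\kappa\in(0,\infty)$, and put $\kappa_0=\min(\kappa,\frac12)$. In probability, for the Hausdorff distance,*
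$$\frac E{\sqrt{2L}}\to\mathcal J,\qquad\frac{E_r}{\sqrt{2L}}\to\sqrt{2\kappa_0}\;\mathcal J.$$
*If $\kappa<\frac12$, then $E_r$ leaves $N^{1-2\kappa+o(1)}$ points uncovered whp.*

**Proof.** By compactness and uniqueness, ellipsoids that contain $(1-o(1))\mathcal K$ and have volume at most $(1+o(1))\operatorname{vol}\mathcal J$ converge to $\mathcal J$. With Lemma 1, this proves the assertion about $E$. We check the same two conditions for $E_r/(2\sqrt{\kappa_0L})$.

*Inclusion.* Fix a unit vector $e$, a number $0<\kappa'<\kappa_0$, and a small $\varepsilon>0$. Put $a=\lfloor\kappa'L\rfloor$ and $s(x)=\langle e,x\rangle/(2\sigma_e\sqrt a)$. For some constant $B\ge2$, whp $|s|\le B$ on $S$. On $[-B,B]$, the density of $s(X_1)$ is $\exp(-2as^2+o(L))$.

Take $q$ from Lemma 2(b) with $D=a$. By Lemma 2(a) and (2), the bound $|q(s)|\le a^Ce^{a(s^2-1)}$ holds on all of $\mathbb R$. Markov's inequality then gives $\sum_{x\in S}q(s(x))^2\le Ne^{-2a+o(L)}$ whp. On the other hand, whp there are $Ne^{-2a+o(L)}$ points with $s\ge1$, and $q\ge1/(1+B)$ at each of them.

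Give the data probability weights proportional to $p^2$, where $p=q(s)(B+s)^{r-a}$. Since $r-a\ge cL$, the total weight of $\{s\le1-\varepsilon\}$ is at most
$$e^{o(L)}\Big(\frac{B+1-\varepsilon}{B+1}\Big)^{2(r-a)}\longrightarrow0.$$
So the weighted mean $z_e$ of the data satisfies $s(z_e)\ge1-2\varepsilon$ and $|z_e|\le C\sqrt L$. Concavity and feasibility of $\theta_r$ give $z_e\in E_r$. Letting $e$ run through a fine fixed net, and then $\varepsilon\to0$ and $\kappa'\to\kappa_0$, proves the inclusion.

*Volume.* If $\kappa\ge\frac12$, use $\operatorname{vol}E_r\le\operatorname{vol}E$. Otherwise apply Proposition 2 with $k=\lceil\sqrt L\rceil$, $u=2(r+2k)$ and $A=S_j\cap\{\psi_j\le u\}$. Here $\Lambda=N^{1-2\kappa+o(1)}$. Put $u'=(1+\varepsilon)u$. By (2), there is $c>0$, depending on $\varepsilon$, such that whp
$$K_A(x)\le N^{-1-c}e^{\psi_j(x)}\quad\text{whenever }\psi_j(x)\ge u'.$$
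Lemma 1(a) and Markov's inequality give $\sum_{x\in S_j}\psi_j(x)e^{\psi_j(x)}\le N^{1+o(1)}$ whp. Therefore, for every $p\in\mathbb R[x]_r$,
$$\sum_{x\in S_j}(u'-\psi_j(x))p(x)^2\ge\big(\varepsilon u-N^{-c+o(1)}\big)\|p\|_A^2\ge0. \tag{3}$$

Let $\theta\in\Theta$, with $\gamma=1$, define the ellipsoid $2(1+\varepsilon)\sqrt{\kappa L}\,\mathcal J$. For large $N$ it is nonnegative on each $\{\psi_j\le u'\}$. The S-lemma [17] then provides $\lambda_j\ge0$ with $\theta\ge\lambda_j(u'-\psi_j)$ on $\mathbb R^n$. By (3), $\theta$ is feasible. This gives the volume bound.

Finally, $\mathcal J$ contains every ellipsoid $\{x'\Sigma_j^{-1}x\le1\}$, and its boundary touches one of them. So for fixed $t>0$, the complement of $t\sqrt{2L}\,\mathcal J$ has probability $N^{-t^2+o(1)}$. Taking $t$ on either side of $\sqrt{2\kappa}$ counts the uncovered points. $\square$

### 3.3 Convergence above the Threshold

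For $0<h<L$, define
$$\xi_h=\operatorname{artanh}\sqrt{h/L},\qquad\Gamma(h)=(2r-L)\,\xi_h,$$
and put
$$h_-=n\log r-\tfrac n2\ell,\qquad h_+=n\log r-\tfrac12\ell.$$

**Theorem 2.** *Assume that $r\ge(\frac12+\varepsilon_0)L$ and $m\le N^{1-\varepsilon_0}$ for a fixed $\varepsilon_0>0$. Then whp*
$$(1-o(1))\,\Gamma(h_-)\le-\log\Delta_r\le(1+o(1))\,\Gamma(h_+).$$
*If there is one component, or if $\log r/\ell\to\infty$, then $-\log\Delta_r/\Gamma(h_+)\to1$ in probability.*

**Proof.** For large $N$, we have $\frac12\log r-C\le h_-\le h_+\le(1-\varepsilon_0)L$. Hence $\Gamma(h_\pm)\gg r/\sqrt L\gg\log r$, and additive errors of order $r/\sqrt L$ in $\log\Delta_r$ are negligible. Multiplying $h_\pm$ by $1+O(\varepsilon)$ changes $\Gamma(h_\pm)$ by a factor $1+O(\varepsilon)$. In particular, $\Gamma(h_-)\sim\Gamma(h_+)$ if $\log r/\ell\to\infty$. Fix $\varepsilon>0$, small compared with $\varepsilon_0$.

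*Step 1: the gap is not too small.* Apply Proposition 2 to each component, with
$$u=L+(\tfrac n2-1)\ell-(1+\varepsilon)h_+,\qquad k=\big\lceil r/(\ell\sqrt L)\big\rceil.$$
Its hypothesis holds because $\Lambda\ge e^{\varepsilon h_+}/\ell$.

Let $x\in S^*\cap S_j$. Lemma 1(b) gives $\psi_j(x)\ge L-\frac12\ell-C\log\ell$, whereas $u\le L-\ell+C$. So $\psi_j(x)=u\cosh^2\xi$ with $\sinh^2\xi\ge1/L$. Lemma 1(a) gives $\xi\le\bar\xi:=\xi_{(1+2\varepsilon)h_+}$. Consequently,
$$\log K_{S\setminus S^*}(x)\le2(r+2k)\bar\xi-\tfrac u2(1-e^{-2\bar\xi})+2k\ell+C.$$
If $r\le L^2$, then $\bar\xi\to0$ and $u\sim L$, so the subtracted term is $(1+o(1))L\bar\xi$. If $r>L^2$, then $2r\sim2r-L$ and that term can be dropped. In both cases the right side is at most $(1+o(1))\Gamma((1+2\varepsilon)h_+)$. Proposition 1 and Lemma 1(c) give the stated upper bound on $-\log\Delta_r$.

*Step 2: polynomials that isolate a contact point.* As in the Lanczos bounds of [19], we multiply a rapidly growing polynomial by one that vanishes at the outlying points. Now put
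$$u=L-\tfrac12\ell-(1-\varepsilon)h_-,\qquad R=\sqrt{2u}.$$
Let $e$ range over a fixed $1/L$-net of the sphere of size $O(L^{n-1})$. Let $I_e$ be the smallest interval containing all the intervals with center $\langle e,\mu_j\rangle$ and half-length $\sigma_{j,e}R$. Its midpoint is $O(1)$ and its half-length is $\sigma_eR+O(1)$. Let $s_e(x)$ be the increasing affine function of $\langle e,x\rangle$ that maps $I_e$ onto $[-1,1]$. Put $A_e=\{x\in S:|s_e(x)|>1\}$.

The Gaussian tail bound gives $\mathbb E|A_e|\le CNe^{-u}/R\le Ce^{(1-\varepsilon)h_-}$. By Chernoff's inequality, whp for every $e$,
$$|A_e|<\binom{n+k}n,\qquad\text{where now }\ k=\big\lceil C(r/\sqrt L)^{1-\varepsilon}\big\rceil. \tag{4}$$
Note that $k\ell=o(r/\sqrt L)$.

Under component $j$, the density of $s_e$ is at most $C\sqrt L\exp(-u(s-b)^2/v^2)$, where $|b|\le C/\sqrt L$ and $c\le v\le1-|b|$. For $|s|\le1$,
$$1-\frac{(s-b)^2}{v^2}\le\frac{(1-|b|)^2-(s-b)^2}{(1-|b|)^2}\le\frac{1-s^2}{(1-|b|)^2}.$$
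So on $[-1,1]$, the density of $s_e(X_1)$ is at most $C\sqrt L\,e^{-u+2a(1-s^2)}$, with $a=\frac u2(1+C/\sqrt L)$. The assumption on $r$ ensures that $a\le r-k$. Take $q$ from Lemma 2(b) with $D=r-k$. Since $Ne^{-u}\le r^C$, Markov's inequality shows that whp, for every $e$,
$$\sum_{y\in S\setminus A_e}q(s_e(y))^2\le r^C. \tag{5}$$

Let $W$ be a fixed cube of side $C\sqrt L$ that contains $S$ whp. For each $i$ and $e$, choose $g_{i,e}\in\mathbb R[x]_k$ with $\sup_W|g_{i,e}|=1$, depending only on the points other than $X_i$. We require it to vanish on $A_e\setminus\{X_i\}$ whenever this set has fewer than $\binom{n+k}n$ elements. The density is at most $CL/N$ on $\{\psi\ge L-\ell\}$, so (1) gives
$$\mathbb P\big(X_i\in W,\ \psi(X_i)\ge L-\ell,\ |g_{i,e}(X_i)|\le L^{-Bk}\big)\le CL^{1+n/2-B}/N.$$
Take $B$ large and sum over $i$ and $e$. By Lemma 1(b), whp $|g_{i,e}(X_i)|\ge L^{-Bk}$ for every contact point $X_i$ and every $e$.

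We test the kernel at a contact point $x=X_i$ with the polynomial $g_{i,e}\cdot(q\circ s_e)$. By (4) and (5),
$$K_{S\setminus\{x\}}(x)\ge r^{-C}L^{-2Bk}\,q(s_e(x))^2. \tag{6}$$

*Step 3: choice of the direction.* Let $h=h_+$ if there is one component, and $h=h_-$ otherwise. In both cases $H-u\ge(1-\varepsilon)h$. Let $R_1^2/2=H-C\log\ell$ be the level in Lemma 1(b). Choose $e$ within $1/L$ of the outer normal of $E$ at $x$. Then
$$\langle e,x\rangle\ge\langle e,\mu_j\rangle+\sigma_{j,e}R_1-C/\sqrt L\qquad\text{for every }j.$$
Use this for the component that gives the right endpoint of $I_e$, which has $\sigma_{j,e}=\sigma_e-O(1/\sqrt L)$. Since $R_1-R\ge ch/\sqrt L$ and $h\to\infty$,
$$s_e(x)-1\ge(1-o(1))(R_1/R-1).$$
Moreover $1-R^2/R_1^2\ge(1-\varepsilon-o(1))h/L$. It follows that $\cosh\xi_{(1-2\varepsilon)h}\le s_e(x)\le C$. Now (6), Lemma 2(b) and (2) give
$$\log K_{S\setminus\{x\}}(x)\ge2(r-k-a)\,\xi_{(1-2\varepsilon)h}-O(r/\sqrt L)\ge(1-o(1))\,\Gamma((1-2\varepsilon)h).$$
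Apply Proposition 1 and let $\varepsilon\to0$. $\square$

**Remark 2.** Theorem 2 has the following consequences, with all limits in probability.

- For every mixture, if $m=N^{\alpha+o(1)}$ with $0<\alpha<1$, then
$$\Delta_r^{1/r}\to\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.$$
- For one component and $r\sim\kappa L$ with $\kappa>\frac12$,
$$-\log\Delta_r\sim(2\kappa-1)\sqrt{(n-\tfrac12)\log N\,\log\log N}.$$
- For every mixture, $-\log\Delta_r/\log N\to\infty$ if and only if $r\gg(\log N)^{3/2}/\sqrt{\log\log N}$. This also uses monotonicity in $r$.

For several components and polylogarithmic $r$, the theorem determines $-\log\Delta_r$ only within a factor $\sqrt{2-1/n}$.

## 4 Bounded Clusters

Gaussian clouds have few points near their boundary, so Step 2 above can remove those points at little cost in degree. We now consider data that fill their support. Let $\Omega\subset\mathbb R^n$ be a compact set that is a union of closed balls of one fixed radius. An example is the closure of a bounded domain with $C^2$ boundary. Assume that the density lies between two positive constants on $\Omega$ and vanishes elsewhere.

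**Theorem 3.** *Assume that $m=o(N)$. There is a constant $C$ with the following properties.*

- *(a) For every $\eta>0$ there is $c_\eta>0$ such that $\Delta_r\le N^C\exp(-c_\eta r^{n+1}/N)$ with probability at least $1-\eta-o(1)$.*
- *(b) Whp, $\Delta_r\ge N^{-C}\exp(-Cr^{n+1}/N)$.*

**Proof.** We may assume that $r^{n+1}\ge N\log N$. For smaller $r$, (a) follows from the bound $\Delta_r\le nN$ given by Proposition 1, and (b) follows by monotonicity.

*(a)* We first consider a homogeneous Poisson process $\Pi$ of intensity $\iota$ on $\mathbb R^n$. We claim that for some $s\le C_\eta(1+\iota^{1/n})$, with probability at least $1-2\eta$ there is $g\in\mathbb R[x]_s$ such that
$$g(0)=1,\qquad g=0\text{ on }\Pi\cap[-3,3]^n,\qquad|g(y)|\le\big(8n(1+|y|_\infty)/\eta\big)^s. \tag{7}$$

Choose the least $s\ge1$ with $\binom{n+s}n>8^n\iota/\eta$. By Markov's inequality, with probability at least $1-\eta$ some $g_0\in\mathbb R[x]_s$ vanishes on $\Pi\cap[-4,4]^n$ and has supremum norm one on $[-1,1]^n$. Let $v$ be independent and uniform in $[-1,1]^n$. By (1), $|g_0(v)|\ge(\eta/4n)^s$ with probability at least $1-\eta$. Chebyshev's growth bound on lines through the origin then shows that $g_0(\cdot+v)/g_0(v)$ satisfies (7) for $\Pi-v$. This process has the same law as $\Pi$, which proves the claim.

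Next we condition on the contact points and their indices, as in the scenario approach [3]. A subset of $S$ equals $S^*$ exactly when it lies on the boundary of its own minimum ellipsoid and all other points lie in the interior. So, conditionally, the other points are independent, with the original law restricted to $E$. A union bound over subsets of size at most $T$ shows that whp $E$ has probability at least $\frac12$. As $\operatorname{vol}E\le C$, the conditional density is then bounded by a constant after $E$ is mapped to the unit ball.

In these coordinates, place a given contact point at $x=(0,\dots,0,1)$. Write $y=(y',y_n)$ and $\phi(y)=(1-y_n)/2$. For a large constant $A$, put
$$k=\lceil AN/r^n\rceil,\qquad j=\lfloor r/(2k)\rfloor,\qquad t=k^2\phi(y),\qquad\Psi(y)=(ky',t).$$
Both $j$ and $k$ tend to infinity. On the ball, $|y'|^2\le4\phi$, so $|\Psi(y)|_\infty\le1+t$. The points of $\Psi(S\setminus S^*)$ have density at most $Ck^{-n-1}$. They can therefore be coupled to lie, whp, in a homogeneous Poisson process of intensity $\iota=CNk^{-n-1}\le Cj^n/A$. Take $g$ from (7). Its degree bound satisfies $s\le C_\eta(1+A^{-1/n}j)$.

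Let $F$ be the Fejér polynomial of degree $k-1$, defined by
$$F(\sin^2\varphi)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi}.$$
Then $F(0)=1$ and $0\le F(\phi)\le1/t$. The polynomial $p=(g\circ\Psi)\,F(\phi)^j$ equals one at $x$ and vanishes at the points of $S\setminus S^*$ with $t\le2$. At those with $t>2$,
$$|p|\le t^{C_\eta s-j}\le2^{-j/2},$$
provided $A$ is large in terms of $\eta$.

Whp the original sample points are at mutual distance at least $N^{-3}$. Multiply $p$ by fewer than $T$ affine factors that equal one at $x$ and together vanish at the other contact points. Each factor can be taken to be at most $CN^3$ in absolute value on $S$. The product has degree at most $s+jk+T\le r$. Hence $K_{S\setminus\{x\}}(x)\ge N^{-C}2^j$, with $j\ge c_\eta r^{n+1}/N$. A union bound over the contact points and Proposition 1 prove (a), after replacing $\eta$ by $\eta/(2T)$.

*(b)* The shell argument of Lemma 1(c) now gives $\delta\ge N^{-2}$ whp. By Proposition 1, it suffices to show that whp
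$$\sup\nolimits_\Omega|p|\le e^{Cr^{n+1}/N}\max\nolimits_{S\setminus S^*}|p|\qquad\text{for all }p\in\mathbb R[x]_r. \tag{8}$$
This is an analogue, for random points in several variables, of the inequality in [4].

Normalize $\sup_\Omega|p|=1$. Markov's polynomial inequality on the balls composing $\Omega$, together with Chebyshev's growth bound, gives $|\nabla p|\le Cr^2$ within distance $r^{-2}$ of $\Omega$. So a fixed $cr^{-2}$-net $Z\subset\Omega$, of size $O(N^2)$, contains a point $x_0$ with $|p(x_0)|\ge\frac12$.

For each $x_0\in Z$, fix one of the balls that contains it. Choose coordinates in which this is the unit ball and $x_0$ lies on the nonnegative last axis. For a large constant $A$, now put
$$k=\lfloor N/(Ar^n)\rfloor,\qquad j=r/k,\qquad\Phi(\zeta)=x_0+(\zeta'/k,\,-n\zeta_n/k^2).$$
Then $k\to\infty$ and $j\sim Ar^{n+1}/N$. For large $k$, the map $\Phi$ sends $V=[0,1]^{n-1}\times[1,2]$ into the ball.

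Lundin's formula [16] (see also [8]) implies that a polynomial of degree at most $r$, bounded by one on the real unit ball, satisfies
$$|p(z)|\le\big(\omega+\sqrt{\omega^2-1}\big)^{r/2},\qquad\omega=\sum|z_i|^2+\Big|\sum z_i^2-1\Big|,\qquad z\in\mathbb C^n.$$
Let $b=n2^{n+3}$. For $z=\Phi(\zeta)$ with all $|\zeta_i|\le4b$, we have $\omega=1+O(k^{-2})$. So $|p\circ\Phi|\le e^{Cj}$ on this polydisc.

Let $g$ be the Taylor polynomial of $p\circ\Phi$ at $0$, of total degree $s=\lceil Bj\rceil$. For a large constant $B$, independent of $A$, Cauchy's estimates give
$$|p\circ\Phi-g|\le2e^{Cj}(2b)^{-s}\le\tfrac14b^{-s}\qquad\text{on }[0,2]^n. \tag{9}$$
Since $|g(0)|\ge\frac12$, inequality (1) on $[0,2]^n$ shows that $|g|>\frac12b^{-s}$ on at least half of $V$.

The sets $\{|g|>\frac12b^{-s}\}$ with $g\in\mathbb R[x]_s$ form a class of VC dimension $O(j^n)$. We use the Vapnik–Chervonenkis inequality [23] in the following form. For a class of dimension $d$ and $M\ge Cd$ independent points, all empirical frequencies are within $\frac14$ of their means, except with probability $e^{-cM}$.

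By thinning and Chernoff's inequality, $S$ contains at least $cNk^{-n-1}\ge cAj^n$ independent uniform points of $\Phi(V)$, except with probability $e^{-cAj^n}$. Take $A$ large. Since $j\ge\log N$, we may take a union bound over $Z$. So whp, for every $x_0\in Z$, each set of the class that covers half of $V$ contains more than $T$ points of $V\cap\Phi^{-1}(S)$. One of the corresponding sample points is not a contact point, and by (9) it has $|p|\ge\frac14b^{-s}$. This proves (8). $\square$

**Remark 3.** By Theorem 3 and monotonicity, $-\log\Delta_r/\log N\to\infty$ in probability if and only if $m\gg(N\log N)^{n/(n+1)}$. Thus in the plane, high accuracy needs matrices of size about $N^{2/3}$ for points that fill a disc, but only about $(\log N)^3$ for Gaussian clusters. We do not determine the best constant in the exponent of Theorem 3.

## References

[1] I. Bárány and V. Vu. Central limit theorems for Gaussian polytopes. *Ann. Probab.* 35, 2007.

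[2] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[3] M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.

[4] D. Coppersmith and T. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 1992.

[5] E. de Klerk and M. Laurent. Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. arXiv:1804.05524.

[6] M. Dubiner. The theory of multi-dimensional polynomial approximation. *J. Anal. Math.* 67, 1995.

[7] S. Gribling, I. Klep and P. Kumar. Convergence rates for Lasserre's upper-bound hierarchy on $\mathbb R^d$ with Gaussian measure. arXiv:2610.22030.

[8] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

[9] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

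[10] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13, 1992.

[11] A. Kuijlaars. Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.* 22, 2000.

[12] J.-B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. *SIAM J. Optim.* 21, 2011.

[13] J.-B. Lasserre and V. Magron. Optimal data fitting: a moment approach. arXiv:1802.03259.

[14] J.-B. Lasserre and E. Pauwels. The empirical Christoffel function with applications in data analysis. arXiv:1701.02886.

[15] G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, 1977.

[16] M. Lundin. The extremal PSH for the complement of convex, symmetric subsets of $\mathbb R^N$. *Michigan Math. J.* 32, 1985.

[17] I. Pólik and T. Terlaky. A survey of the S-lemma. *SIAM Rev.* 49, 2007.

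[18] E. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.

[19] Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.* 17, 1980.

[20] E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[21] L. Slot and M. Laurent. Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. arXiv:2001.11289.

[22] M. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

[23] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[24] M. T. Vu, F. Bachoc and E. Pauwels. Rate of convergence for geometric inference based on the empirical Christoffel function. arXiv:1910.14458.

[25] N. Witte and D. Bessis. The Lanczos algorithm for extensive many-body systems in the thermodynamic limit. *J. Math. Phys.* 40, 1999.
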